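# Small-Group Slope Heterogeneity Without Normality: A Sharp Threshold for Reducing a Panel to the Gaussian Sequence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

What the best procedure can learn about a small group of deviating units is known mainly for normal errors. This paper determines when normality can be dispensed with. The setting is a linear panel with bounded, strictly exogenous regressors and independent errors. The errors have unknown unit-specific variances and $q>2$ bounded moments, and their distributions may change across units and periods. Randomized estimators of the $N$ unit slopes are constructed that are jointly *exactly* normal, with observed covariance matrices arbitrarily close to those of least squares, outside an event of probability $O(\sqrt N\,T^{1-q/2})$. No transformation of the data improves this order. The panel can therefore be reduced to the Gaussian sequence model if and only if $N=o(T^{q-2})$. In that range, Gaussian results on detection and on inference for the dominant slope carry over. For cross-sectional averages, a known variance bound and $T\ge C\log N$ suffice. This yields the minimax Wasserstein rate $\{T\min(T,\log N)\}^{-1/2}$ for the distribution of a bounded slope when $T\le N$.

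## 1. Introduction

Before pooling a panel, a researcher wants to know whether some units have different slopes, how many do, and whether they distort inference on the rest. Raiola and Salish (2025; hereafter RS) show that the standard tests give an incomplete answer. If $M$ of the $N$ units deviate by an amount of order $1/\gamma$, these tests have trivial power once $\gamma$ exceeds $M^{1/2}T^{1/2}N^{-1/4}$ in order. When $M/\sqrt N\to\infty$, some of the deviations they miss invalidate pooled inference. This leaves open what *any* procedure can achieve when the errors are known only to have a few moments. This paper answers that question by determining when such a panel is as informative as one with normal errors.

Tests of slope homogeneity go back to Swamy (1970). The versions studied by RS, due to Pesaran and Yamagata (2008), Su and Chen (2013) and Breitung, Roling and Salish (2016), aggregate quadratic functions of unit-level data and need only moment conditions. A much fuller theory exists for the Gaussian sequence model, in which each unit supplies one normal observation of its parameter. There, Ingster (1997) and Donoho and Jin (2004) find the exact detection boundary for small groups. Kotekal and Gao (2025) find the best rate for estimating the majority value, and Wang, Chai and Gao (2026) find the shortest adaptive confidence interval for it.

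The central limit theorem does not connect these two literatures. The Gaussian procedures use extreme tails or deconvolution, so small departures from normality accumulate over units. With skewed errors, the least squares estimates can be told apart from a normal sample as soon as $N/T\to\infty$. Existing remedies treat a particular statistic (Delaigle, Hall and Jin, 2011) or a particular class of events (Chernozhukov, Chetverikov and Kato, 2017).

We replace least squares by a randomized estimator whose distribution does not depend on the shape of the errors, apart from an event of small probability. Suppose that the regressors are bounded and the errors are independent with $q>2$ bounded moments. Our main result is that the smallest attainable probability of this event, for all $N$ units jointly, is of order

$$
\min\{1,\ \sqrt N\,T^{1-q/2}\}.
$$

The variance can be held within any fixed factor $A>1$ of the least squares variance. With the six moments assumed by RS, every procedure for the Gaussian sequence model thus becomes available when $N=o(T^4)$. For bounded errors, $T\ge C\log N$ is enough. The lower bound allows the error distribution to vary over time; for a constant regressor it holds with i.i.d. errors.

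Beyond the threshold, a weaker reduction survives. Given a bound on the error variances and $T\ge C\log N$, every cross-sectional average of the Gaussian model has a feasible counterpart. Outside an event of small probability, the counterpart has the same mean and no larger variance. We use this to find the minimax rate for the distribution of a bounded slope for all $T\le N$, assuming only two moments.

The last result bears on the literature on slope distributions. Arellano and Bonhomme (2012) and Botosaru and Powell (2026) study identification in short panels. Okui and Yanagi (2019) and Jochmans and Weidner (2024) correct the leading bias of the empirical distribution of unit estimates. The rate obtained here was known for binomial observations (Tian, Kong and Valiant, 2017; Vinayak et al., 2019), and our lower bound adapts their moment matching.

The main theorem is a comparison of experiments in the sense of Le Cam (1986). Related equivalence results for non-Gaussian regression use a smooth regression function and a regular error density (Grama and Nussbaum, 2002; Cai and Zhou, 2009). Closest in method are Lou, Bresler and Pananjady (2025), who pass between *known* noise families by constructing a signed kernel and then making it nonnegative. We borrow that plan and build the kernel from the Poisson product estimator (Wagner, 1987; Beskos et al., 2006). The control of its negative part under an unknown distribution, and the resulting sharp threshold, appear to be new.

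Section 2 states the assumptions and Section 3 constructs the statistics. Section 4 contains the results and Section 5 concludes. All proofs are in the appendix.

## 2. Preliminaries

The model is

$$
y_{it}=\alpha_i+x_{it}'\beta_i+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$

with $\beta_i\in\mathbb R^K$ and $K$ fixed. The analysis is conditional on the regressors. Let

$$
S_i=T^{-1}\sum_t(x_{it}-\bar x_i)(x_{it}-\bar x_i)',\qquad \Sigma_i=\sigma_i^2(TS_i)^{-1},
$$

so that $\Sigma_i$ is the covariance matrix of the within estimator of $\beta_i$. All results also hold without individual effects, in which case demeaning is omitted throughout. Fix $L\ge3$ and $q\in[2,\infty]$.

**Assumption 1 (Errors).** The $\epsilon_{it}$ are independent over $i$ and $t$, with mean zero, variance $\sigma_i^2\ge L^{-2}$, and $\|\epsilon_{it}\|_q\le L$.

**Assumption 2 (Regressors).** For all $i$ and $t$, $|x_{it}|\le L$ and $S_i\succeq L^{-1}I$.

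Here $\|\cdot\|_q$ is the $L^q$ norm, so $q=\infty$ means bounded errors. With $q=6$, Assumption 1 includes the errors of RS. It does not require identical distributions or densities. Assumption 2 is stronger than their moment condition on the regressors. The slopes are unrestricted, so any group structure is allowed.

A *reduction* is a possibly randomized map from the data to vectors $Z_i$ and positive definite matrices $V_i$, $i\le N$. Fix $A>1$. The reduction has *error at most $e$* if the following holds for every data-generating process satisfying Assumption 1. The output can be coupled with i.i.d. $\mathrm N(0,I)$ vectors $\xi_i$, independent of $(V_1,\dots,V_N)$, so that

$$
\Pr\big(Z_i=\beta_i+V_i^{1/2}\xi_i\ \text{ and }\ \Sigma_i\preceq V_i\preceq A\Sigma_i\ \text{ for all } i\big)\ge1-e. \tag{1}
$$

Let $\mathcal D_{N,T}$ be the infimum of $e$ over all reductions, for the given regressors. A test, estimator or confidence set applied to $(Z_i,V_i)_{i\le N}$ behaves as it does in the Gaussian sequence model with known variances, up to an additive error $e$ in every probability.

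Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K,L,q,A$.

## 3. Test Statistics

The construction is carried out separately for each unit. It uses a small tolerance $\eta$ and integers $\ell$ and $m$, which depend only on $K,L,q,A$ and are chosen in the appendix.

### 3.1 Block estimates

Divide the periods into $n=\lfloor T/\ell\rfloor$ blocks of size $\ell$ with nearly equal design matrices. Lemma 1 shows that this is possible; the blocks need not be consecutive. On each block, compute the within estimator of $\beta_i$ and the unbiased residual variance.

Set aside $\lfloor\eta n\rfloor$ blocks as a pilot sample. Average their estimates in batches of $m$ and take coordinatewise medians over batches. This gives $\tilde\beta_i$ and $\tilde\sigma_i^2$. Unless another choice is specified, put

$$
V_i=A^{1/2}\tilde\sigma_i^2(TS_i)^{-1}. \tag{2}
$$

Denote the slope estimates from the remaining blocks by $\hat\beta_{i1},\hat\beta_{i2},\dots$

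### 3.2 A signed density

Draw $\tau_i$ from the Poisson distribution with mean $\nu=(1-2\eta)n$. Writing $\phi_V$ for the $\mathrm N(0,V)$ density, define

$$
k_i(z)=\prod_{b=1}^{\tau_i}\Big\{1-\nu^{-1}(\hat\beta_{ib}-\tilde\beta_i)'\nabla\Big\}\,\phi_{V_i}(z-\tilde\beta_i). \tag{3}
$$

If $V_i$ is singular or $\tau_i$ exceeds the number of remaining blocks, use arbitrary default values.

The function $k_i$ is a polynomial times a normal density, and it integrates to one. Its Fourier transform is

$$
e^{\mathrm i\omega'\tilde\beta_i-\omega'V_i\omega/2}\prod_{b\le\tau_i}\big\{1+\mathrm i\omega'(\hat\beta_{ib}-\tilde\beta_i)/\nu\big\}.
$$

Ignore for a moment the rare event that the blocks run out. Given the pilot sample, the product then has expectation $e^{\mathrm i\omega'(\beta_i-\tilde\beta_i)}$, because each block enters linearly. Hence $k_i$ is unbiased for the $\mathrm N(\beta_i,V_i)$ density, whatever the error distribution. The score of Breitung, Roling and Salish (2016) uses products over pairs of distinct periods for a similar reason. Formula (3) uses products of all orders.

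### 3.3 The normal estimator and the dispersion test

If $k_i$ were nonnegative, a draw from it would be exactly normal. We draw $Z_i$ from the density proportional to $\max(k_i,0)$. The main work is to show that removing the negative part changes very little.

The corresponding Swamy statistic is

$$
\mathcal S=\min_{\beta}\sum_{i=1}^N(Z_i-\beta)'V_i^{-1}(Z_i-\beta).
$$

## 4. Asymptotic Analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix $A>1$.*

*(a) If $2<q<\infty$, then for all $N$ and $T$,*

$$
c\min\{1,\sqrt N\,T^{1-q/2}\}\ \le\ \mathcal D_{N,T}\ \le\ C\min\{1,\sqrt N\,T^{1-q/2}\}.
$$

*The reduction of Section 3 attains the upper bound. Moreover, $\mathcal D_{N,T}\to1$ if $N/T^{q-2}\to\infty$.*

*(b) If $q=\infty$, the same reduction has error at most $CNe^{-cT}$.*

For a single unit and $q=3$, the error has the Berry–Esseen order $T^{-1/2}$. Each further moment gains a factor $T^{-1/2}$, without smoothness of the errors or estimation of their cumulants. If $N=o(T^{q-2})$, a diagonal argument allows $A\downarrow1$ slowly while the error still vanishes. The reduction then has the same asymptotic variance as least squares.

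The lower bound holds for every design satisfying Assumption 2. It covers reductions that combine units, and it holds however large the fixed factor $A$ is. The obstruction is a slope component carried by shocks so rare that most units never experience one.

### 4.1 On the noncentrality parameter

Let $\Lambda=\min_\beta\sum_i(\beta_i-\beta)'\Sigma_i^{-1}(\beta_i-\beta)$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $2<q<\infty$.*

*(a) Under slope homogeneity, the law of $\mathcal S$ is within $C\sqrt N\,T^{1-q/2}$ of $\chi^2_{K(N-1)}$ in total variation.*

*(b) Let $N\to\infty$, $N=o(T^{q-2})$ and $\Lambda/\sqrt{2NK}\to\delta<\infty$. If $A\downarrow1$ slowly enough, then $(\mathcal S-NK)/\sqrt{2NK}\to_d\mathrm N(\delta,1)$.*

Under the doubly local alternatives of RS, $\delta$ is their noncentrality parameter $\delta_\Delta$ for the Pesaran–Yamagata test. The randomization thus costs no local power relative to that test. Their result for it assumes nine moments, an inverse-moment condition and $N=o(T^2)$.

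### 4.2 Detection and pooled inference

The reduction also gives access to procedures that are not quadratic. We take a scalar benchmark so that the Gaussian results can be quoted directly. Rates are in probability, at a fixed small error level. Put $r^*(\vartheta)=\vartheta-1/2$ for $1/2<\vartheta\le3/4$ and $r^*(\vartheta)=(1-\sqrt{1-\vartheta})^2$ for $3/4<\vartheta<1$.

**Corollary 2.** *Let $K=1$, $S_i=1$ and $\sigma_i=\sigma$, with $\sigma$ and the dominant slope $\beta$ unknown. Suppose that Assumptions 1 and 2 hold with $2<q<\infty$, that $L$ is large enough to admit $\mathrm N(0,\sigma^2)$ errors, and that $N\to\infty$ with $N=o(T^{q-2})$. The following statements are minimax over the error distributions.*

*(a) Let each unit independently have slope $\beta+\sigma\sqrt{2r\log N/T}$ with probability $N^{-\vartheta}$, and slope $\beta$ otherwise. This alternative can be distinguished from homogeneity with vanishing error probabilities if $r>r^*(\vartheta)$. No test has nontrivial asymptotic power if $r<r^*(\vartheta)$.*

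*(b) Let at most $M\le N/4$ slopes differ from $\beta$, by arbitrary amounts. The optimal rate for estimating $\beta$ is*

$$
\frac1{\sqrt{NT}}+\frac{M}{N\sqrt{T\log(e+M^2/N)}}.
$$

*(c) Let each unit independently deviate with unknown probability $m_0\le\bar m<1/2$, by an amount drawn from an unknown distribution. Among intervals for $\beta$ with asymptotically correct coverage over all such models, the optimal length at share $m_0$ has order*

$$
T^{-1/2}\Big\{N^{-1/4}+\sqrt{m_0/\max\{1,\log(eNm_0^2)\}}\Big\}.
$$

In the range of part (a), the quadratic tests require $T/\gamma^2$ to be of order $N^{\vartheta-1/2}$, whereas order $\log N$ is enough. Part (b) shows that the difficulty identified by RS when $M/\sqrt N\to\infty$ cannot be removed by a better pretest, since no estimator keeps the pooled rate uniformly. Part (c) shows that, without a shrinking bound on the deviating share, a valid interval must be $N^{1/4}$ times longer than the pooled one even under homogeneity.

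### 4.3 Short panels

When $N$ is much larger than $T^{q-2}$, normal estimators do not exist. Many procedures, however, use the data only through averages $N^{-1}\sum_if(Z_i)$. For these one can use $\int fk_i$ in place of $f(Z_i)$, and the sign of $k_i$ is irrelevant.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $q=2$, and fix $A>1$. In (3), use known nonrandom matrices $V_i\succeq A\Sigma_i$, and let $X_i\sim\mathrm N(\beta_i,V_i)$. There are independent random signed densities $k_i^*$ such that*

$$
\Pr(k_i=k_i^*\text{ for all }i)\ge1-CNe^{-cT}
$$

*and, for every $f$ with $\mathbb Ef(X_i)^2<\infty$,*

$$
\mathbb E\int fk_i^*=\mathbb Ef(X_i),\qquad \operatorname{Var}\int fk_i^*\le\operatorname{Var}f(X_i).
$$

**Corollary 3.** *In the setting of Theorem 2, let $V_i=V$. Let the units be independent, with slopes drawn either all from $F_0$ or all from $F_1$. Write $p_j$ for the density of $F_j*\mathrm N(0,V)$ and $h^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. There is a test of $F_0$ against $F_1$ whose error probabilities sum to at most $8/(Nh^2)+CNe^{-cT}$.*

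In the Gaussian model with covariance $V$, a consistent test exists exactly when $Nh^2\to\infty$. So if $T\ge C\log N$, any two group structures that can be distinguished in that model can also be distinguished in the panel.

### 4.4 Panels with arbitrarily many groups

Let $F_N$ be the empirical distribution of the first slope coefficients $\beta_{1,1},\dots,\beta_{N,1}$. Let $W_1$ be the Wasserstein distance, that is, the $L^1$ distance between distribution functions. For two groups with a common majority slope and equal shares, it equals the minority share times the gap between the two minority slopes. Put

$$
r_{NT}=\{T\min(T,\log N)\}^{-1/2}.
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold for some $q\in[2,\infty]$, that $|\beta_{i,1}|\le1$ for all $i$, and that $T\le N$ and $N\ge C$.*

*(a) There is an estimator with $\mathbb EW_1(\hat F,F_N)\le Cr_{NT}$ for every such data-generating process.*

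*(b) For every estimator there is such a process, with errors bounded by 3, under which $\Pr\{W_1(\hat F,F_N)\ge cr_{NT}\}\ge1/3$.*

The proof of (a) shows that the rate $(T\log N)^{-1/2}$ is attainable in the Gaussian sequence model for all $T\le N$. By (b), it is unattainable in the panel when $T=o(\log N)$. The requirement that $T$ be at least of order $\log N$ is therefore necessary in both Theorem 1(b) and Theorem 2.

## 5. Conclusions

With bounded regressors and independent errors having $q>2$ moments, a panel can be reduced to the Gaussian sequence model exactly when $N=o(T^{q-2})$. Cross-sectional averages transfer under a known variance bound once $T$ is a sufficiently large multiple of $\log N$. These results extend the local-power analysis of particular tests to statements about all procedures.

Serial correlation and common factors are not covered. For nonconstant regressors, the lower bounds in Theorems 1 and 3 use error distributions that vary over time, and they need not hold if the errors are known to be i.i.d. The constants have not been optimized, and no simulation evidence is offered.

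## Appendix A. Proofs

Lemma 1 supplies the inputs to (3). Lemma 2 computes the first two moments of the signed density. Lemmas 3 and 4 control its negative part. We take $T\ge C$ when proving upper bounds, since they are otherwise trivial.

**Lemma 1.** *For each $\eta\in(0,1/10]$, the blocks and the integers $\ell,m$ can be chosen so that the following holds, with constants that also depend on $\eta$. The block estimates are independent, have mean $\beta_i$, and satisfy $\|\hat\beta_{ib}-\beta_i\|_q\le C$. Outside a pilot event of probability at most $Ce^{-cT}$,*

$$
|\tilde\beta_i-\beta_i|\le1,\qquad
\nu^{-1}\,\mathbb E\big[(\hat\beta_{ib}-\tilde\beta_i)(\hat\beta_{ib}-\tilde\beta_i)'\mid\text{pilot}\big]\preceq(1+7\eta)\Sigma_i,
$$

*and, if $q>2$, $|\tilde\sigma_i^2/\sigma_i^2-1|\le\eta$. The probability that $\tau_i$ exceeds the number of remaining blocks is at most $Ce^{-cT}$.*

**Proof.** The Steinitz lemma states that vectors in the unit ball of $\mathbb R^d$ with zero sum can be ordered so that all partial sums have norm at most $d$ (Grinberg and Sevast'yanov, 1980). Apply it, after rescaling, to the pairs $(\dot x_t,\dot x_t\dot x_t'-S_i)$, where $\dot x_t=x_{it}-\bar x_i$. Without individual effects, use only the second component.

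Take consecutive blocks in the new order. Each block has a demeaned Gram matrix $H\succeq\ell S_i-CI$, with $C$ independent of $\ell$. Hence $H\succeq(1-\eta)\ell S_i$ for large $\ell>K+1$. The block estimator is unbiased with covariance $\sigma_i^2H^{-1}$, and Minkowski's inequality bounds its $L^q$ norm. The residual variance is unbiased and bounded in $L^{q/2}$.

Fix $\eta'>0$. For large $m$, each coordinate of a batch average is within $\eta'$ of its target with probability at least $3/4$. For slopes this follows from Chebyshev's inequality. For variances it follows from the von Bahr–Esseen inequality with exponent $\min(q/2,2)>1$. There are at least $cT$ independent batches. By Hoeffding's inequality, all the medians are within $\eta'$ of their targets with probability at least $1-Ce^{-cT}$.

Since $\nu\ell\ge(1-3\eta)T$, the matrix in the statement is bounded by

$$
\frac{\Sigma_i}{(1-\eta)(1-3\eta)}+\frac{|\tilde\beta_i-\beta_i|^2}{\nu}I.
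$$

Because $\Sigma_i\succeq cI/T$, the second term is at most $\eta\Sigma_i$ for small $\eta'$. The sum is then at most $(1+7\eta)\Sigma_i$. The last claim is a Poisson tail bound. $\square$

The next three lemmas use standardized notation. Let $a_1,a_2,\dots$ be independent random vectors in $\mathbb R^K$ with

$$
\nu\,\mathbb Ea_b=\mu,\qquad \nu\,\mathbb Ea_ba_b'\preceq\rho I,\qquad 0<\rho<1. \tag{A1}
$$

Let $\tau$ be an independent Poisson variable with mean $\nu$, and let $\phi$ be the standard normal density. Put

$$
k=\prod_{b\le\tau}(1-a_b'\nabla)\phi,\qquad \phi_\mu=\phi(\cdot-\mu),\qquad \psi=k/\phi_\mu .
$$

Norms of functions are taken in $L^p(\phi_\mu)$. Constants in Lemmas 2–4 depend only on $K$ and $\rho$.

Expand $\psi=\sum_\alpha c_\alpha h_\alpha$ in the orthonormal Hermite polynomials for $\phi_\mu$. Integration by parts gives, for $w\in\mathbb C^K$,

$$
\Gamma(w):=\sum_\alpha\frac{c_\alpha w^\alpha}{\sqrt{\alpha!}}
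=\int e^{w'(z-\mu)-w'w/2}k(z)\,dz
=e^{-w'\mu}\prod_{b\le\tau}(1+a_b'w). \tag{A2}
$$

In particular, $c_0=1$.

**Lemma 2.** *We have $\mathbb E\psi=1$ in $L^2(\phi_\mu)$. For every $f\in L^2(\phi_\mu)$, $\operatorname{Var}\int fk\le\operatorname{Var}_{\phi_\mu}f$.*

**Proof.** Suppose first that $\nu\mathbb Ea_ba_b'=\rho I$ for all $b$. From $\mathbb Ey^\tau=e^{\nu(y-1)}$ and (A2),

$$
\mathbb E\Gamma(w)=1,\qquad \mathbb E\Gamma(w)\Gamma(v)=e^{\rho w'v}.
$$

Coefficients may be compared, since $\mathbb E\sup_{|w|\le R}|\Gamma(w)|^2<\infty$ for each $R$. Thus the $c_\alpha$ with $\alpha\ne0$ are centered and uncorrelated, with variances $\rho^{|\alpha|}$. This is the usual isometry for Poisson chaos. It follows that $\mathbb E\|\psi\|_2^2<\infty$ and $\mathbb E\psi=1$. If $f=\sum f_\alpha h_\alpha$, then

$$
\operatorname{Var}\int fk=\sum_{\alpha\ne0}\rho^{|\alpha|}f_\alpha^2\le\operatorname{Var}_{\phi_\mu}f.
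$$

In general, add to each $a_b$ an independent centered normal vector with covariance $\rho I/\nu-\mathbb Ea_ba_b'$. The function $k$ is affine in each $a_b$, so the original $k$ is a conditional expectation of the new one. Jensen's inequality completes the proof. $\square$

**Lemma 3.** *Let $\rho_1=(1+\rho)/2$. There is $c_0\in(0,1)$ with the following property. If $\sum_{b\le\tau}a_ba_b'\preceq\rho_1I$ and $\max_{b\le\tau}|a_b|\le\delta\le c_0$, then $k(z)>0$ whenever $|z-\sum_{b\le\tau}a_b|\le c_0/\delta$.*

**Proof.** Choose $\zeta\in(0,1/2]$ with $\rho_2:=\rho_1/(1-\zeta)^2<1$. On the ball $|\theta|\le\zeta/\delta$, define

$$
U(\theta)=|\theta|^2/2+\sum_b\log(1+a_b'\theta),\qquad d_b=\frac{a_b}{1+a_b'\theta}.
$$

Then $\nabla U=\theta+\sum_bd_b$ and $\nabla^2U=I-\sum_bd_bd_b'\succeq(1-\rho_2)I$. Also $\nabla U(0)=\sum_ba_b$.

Suppose that $|z-\sum_ba_b|<(1-\rho_2)\zeta/\delta$. The function $U(\theta)-\theta'z$ has a positive outward derivative on the boundary of the ball. It therefore has an interior minimizer $\theta$, at which $z=\theta+\sum_bd_b$.

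The Laplace transform of $k$ is $e^{w'w/2}\prod_b(1+a_b'w)$. Inverting it along $w=\theta+\mathrm i\omega$ gives

$$
k(z)=\frac{e^{U(\theta)-\theta'z}}{(2\pi)^K}\int_{\mathbb R^K} e^{-|\omega|^2/2}\prod_b(1+\mathrm id_b'\omega)e^{-\mathrm id_b'\omega}\,d\omega .
$$

The modulus of the integrand lies between $e^{-|\omega|^2/2}$ and $e^{-(1-\rho_2)|\omega|^2/2}$. Its argument satisfies

$$
\Big|\sum_b(\arctan d_b'\omega-d_b'\omega)\Big|\le\frac13\sum_b|d_b'\omega|^3\le\delta|\omega|^3,
$$

because $|d_b|\le2\delta$ and $\sum_b(d_b'\omega)^2\le|\omega|^2$. Since $\cos x\ge1-|x|$, the integral is at least

$$
(2\pi)^{K/2}-\delta\int|\omega|^3e^{-(1-\rho_2)|\omega|^2/2}\,d\omega .
$$

This is positive for small $\delta$. $\square$

**Lemma 4.** *Let $\tilde k=k_+/\int k_+$ and $P_\delta=\nu\sup_b\Pr(|a_b|>\delta/2)$. Then*

$$
\chi^2(\mathbb E\tilde k\,\|\,\phi_\mu)^{1/2}\le C\sum_{\delta\in2^{\mathbb Z}}P_\delta(1+\delta)^{3/2}e^{-c/\delta^2}.
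$$

**Proof.** Let $\tilde\psi=\tilde k/\phi_\mu$. By Lemma 2, the left side equals $\|\mathbb E(\tilde\psi-\psi)\|_2$, which is at most $\mathbb E\|\tilde\psi-\psi\|_2$.

*Step 1: a pathwise bound.* Put $\kappa=\rho^{-1/2}$, $p=1+\kappa$ and $s=1/2-1/p>0$. Define

$$
R^2=\sum_\alpha\kappa^{|\alpha|}c_\alpha^2=(\pi\kappa)^{-K}\int_{\mathbb C^K}|\Gamma(w)|^2e^{-|w|^2/\kappa}\,dw,\qquad g=\int_{\{k<0\}}\phi_\mu .
$$

Then $R\ge1$. Gaussian hypercontractivity (Nelson, 1973) states that $\|\sum c_\alpha h_\alpha\|_p^2\le\sum(p-1)^{|\alpha|}c_\alpha^2$, so $\|\psi\|_p\le R$. By Hölder's inequality, $\|\psi_-\|_1\le\|\psi_-\|_2\le Rg^s$. Since $\|\psi_+\|_1=1+\|\psi_-\|_1$,

$$
\|\tilde\psi-\psi\|_2\le\|\psi_-\|_2+\|\psi\|_2\min(1,\|\psi_-\|_1)\le2R^{3/2}g^{s/2}. \tag{A3}
$$

*Step 2: the largest term.* For dyadic $\delta$, let $D_\delta=\{\delta/2<\max_{b\le\tau}|a_b|\le\delta\}$. Outside the union of these events, $k=\phi$ and $\tilde\psi=\psi$.

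Let $Y\ge0$ satisfy $\mathbb EY(a_b)\le y$ for all $b$, and $Y(a)\le\bar y$ for $|a|\le\delta$. Summing over the possible indices of a term with $\delta/2<|a_b|\le\delta$ gives

$$
\mathbb E\Big[1_{D_\delta}\prod_{b\le\tau}Y(a_b)\Big]
\le\sum_{j\ge1}\Pr(\tau=j)\,j\,\frac{\bar yP_\delta}{\nu}\,y^{j-1}
=P_\delta\,\bar y\,e^{\nu(y-1)}. \tag{A4}
$$

In particular, $\Pr(D_\delta)\le P_\delta$. We apply (A4) three times.

First take $Y(a)=|1+a'w|^2$. By (A1), we may use $y=1+(2\operatorname{Re}\mu'w+\rho|w|^2)/\nu$. Then (A2) gives

$$
\mathbb E1_{D_\delta}|\Gamma(w)|^2\le P_\delta(1+\delta|w|)^2e^{\rho|w|^2}.
$$

As $\rho<1/\kappa$, integration over $w$ yields

$$
\mathbb E1_{D_\delta}R^2\le CP_\delta(1+\delta)^2. \tag{A5}
$$

Next take $Y(a)=e^{tu'a}1\{|a|\le\delta\}$, for a unit vector $u$ and $0<t\le1/\delta$. Everywhere, $Y(a)\le1+tu'a+t^2(u'a)^2$. Hence

$$
\mathbb E1_{D_\delta}\exp\Big\{tu'\Big(\sum_{b\le\tau}a_b-\mu\Big)\Big\}\le eP_\delta e^{t^2}.
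$$

Apply Markov's inequality, with $t$ a small multiple of $1/\delta$, in the $2K$ signed coordinate directions. This gives

$$
\Pr\Big(D_\delta,\ \Big|\sum_{b\le\tau}a_b-\mu\Big|>\frac{c_0}{2\delta}\Big)\le CP_\delta e^{-c/\delta^2}. \tag{A6}
$$

Finally take $Y(a)=e^{t(u'a)^2/\delta^2}1\{|a|\le\delta\}$, which is at most $1+(e^t-1)(u'a)^2/\delta^2$. For fixed $\rho'\in(\rho,\rho_1)$,

$$
\Pr\Big(D_\delta,\ \sum_{b\le\tau}(u'a_b)^2>\rho'\Big)\le e^tP_\delta\exp\big[-\{t\rho'-\rho(e^t-1)\}/\delta^2\big].
$$

The expression in braces is positive for a small fixed $t$. A sufficiently fine finite net of unit vectors then gives

$$
\Pr\Big(D_\delta,\ \sum_{b\le\tau}a_ba_b'\not\preceq\rho_1I\Big)\le CP_\delta e^{-c/\delta^2}. \tag{A7}
$$

*Step 3: conclusion.* Let $\delta\le c_0$. On $D_\delta$, outside the events in (A6) and (A7), Lemma 3 shows that $k>0$ on $|z-\mu|\le c_0/(2\delta)$. In that case $g\le Ce^{-c/\delta^2}$. Since $g\le1$ always,

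$$
\mathbb E1_{D_\delta}g^{2s}\le CP_\delta e^{-c/\delta^2}.
$$

For $\delta>c_0$ this bound follows from $\Pr(D_\delta)\le P_\delta$. By Hölder's inequality and (A5),

$$
\mathbb E1_{D_\delta}R^{3/2}g^{s/2}\le(\mathbb E1_{D_\delta}R^2)^{3/4}(\mathbb E1_{D_\delta}g^{2s})^{1/4}\le CP_\delta(1+\delta)^{3/2}e^{-c/\delta^2}.
$$

Sum over $\delta$ and use (A3). $\square$

**Proof of Theorem 1, upper bounds.** Call the pilot sample of a unit *good* if the bounds of Lemma 1 hold. Choose $\eta$ so small that a good pilot implies $A^{1/4}\Sigma_i\preceq V_i\preceq A\Sigma_i$ in (2), and that $\rho:=(1+7\eta)A^{-1/4}<1$.

For the analysis only, extend each sequence $\hat\beta_{ib}$ with independent copies of $\hat\beta_{i1}$, so that the blocks never run out. With probability at least $1-CNe^{-cT}$, all pilots are good and the extension is never used.

Condition on good pilots. In the coordinates $V_i^{-1/2}(z-\tilde\beta_i)$, the extended version of (3) is the function $k$ above, with

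$$
a_b=\nu^{-1}V_i^{-1/2}(\hat\beta_{ib}-\tilde\beta_i),\qquad \mu=V_i^{-1/2}(\beta_i-\tilde\beta_i).
$$

Lemma 1 gives (A1) and $\|a_b\|_q\le CT^{-1/2}$.

If $q<\infty$, then $P_\delta\le CT^{1-q/2}\delta^{-q}$. The series in Lemma 4 converges because $q>3/2$, and its sum is at most $CT^{1-q/2}$. If $q=\infty$, then $P_\delta\le T$, and $P_\delta=0$ for $\delta>CT^{-1/2}$. The sum is then at most $Ce^{-cT}$. Call the resulting bound $\varepsilon_T$.

The units are conditionally independent. Kullback–Leibler divergence is additive and is bounded by $\chi^2$ divergence. By Pinsker's inequality, the conditional joint law of the extended draws is within $\sqrt N\varepsilon_T$ of $\bigotimes_i\mathrm N(\beta_i,V_i)$ in total variation.

Define the $\xi_i$ by a maximal coupling when all pilots are good, and draw them independently otherwise. They are i.i.d. standard normal given the pilots, and hence independent of the $V_i$. Thus (1) holds with $e=\sqrt N\varepsilon_T+CNe^{-cT}$. This proves (b).

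For (a) we may assume $N\le T^{q-2}$, and then $Ne^{-cT}\le C\sqrt NT^{1-q/2}$. $\square$

**Proof of Theorem 1, lower bound.** We use the rare-outlier device of robust mean estimation (Bahadur and Savage, 1956; Devroye et al., 2016) in all units at once. Put

$$
B=8\sqrt{AL},\qquad p=c_1T^{-q/2},\qquad \delta=B\sqrt T\,p,
$$

with $c_1$ small. Let $\omega_i$ and $\zeta_{it}$ be independent random signs, and let $J_{it}$ be independent Bernoulli variables with mean $p$. Set $\alpha_i=0$, $\beta_i=(\omega_i\delta,0,\dots,0)'$, and

$$
y_{it}=(1-J_{it})v_{it}^{1/2}\zeta_{it}+J_{it}\,\omega_i\delta x_{it,1}/p,\qquad
v_{it}=\frac1{1-p}-\frac{\delta^2x_{it,1}^2}{p}.
$$

For small $c_1$ we have $0<v_{it}\le2$ and $8Tp\le1$. Given the $\omega_i$, the errors are independent with mean zero and variance one. Also

$$
\|\epsilon_{it}\|_q\le\sqrt2+2LB\sqrt Tp^{1/q}\le3.
$$

So Assumption 1 holds. The errors are i.i.d. over time if $x_{it,1}$ is constant.

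Consider guessing all the signs $\omega_i$, and reveal the $J_{it}$ as well as the data. A unit has some $J_{it}=1$ with probability at most $Tp$. The signs of all other units remain independent and uniform. For any rule, the number of correct guesses is therefore stochastically at most $\mathrm{Bin}(N,\tfrac12+Tp/2)$.

Now take a reduction with error at most $e$, and guess the sign of $Z_{i,1}$. On the event in (1),

$$
Z_{i,1}=\omega_i\delta+V_{i,11}^{1/2}\xi_i^\circ,\qquad V_{i,11}\le AL/T,
$$

where the $\xi_i^\circ$ are i.i.d. standard normal given the signs. The guess is correct whenever $\omega_i\xi_i^\circ>-8Tp$. These events are independent, each with probability at least $\tfrac12+2Tp$. Hence, for every integer $j$,

$$
e\ge\Pr\{\mathrm{Bin}(N,\tfrac12+2Tp)\ge j\}-\Pr\{\mathrm{Bin}(N,\tfrac12+Tp/2)\ge j\}.
$$

The derivative of $\Pr\{\mathrm{Bin}(N,u)\ge j\}$ in $u$ is $N\Pr\{\mathrm{Bin}(N-1,u)=j-1\}$. By Stirling's formula, this is at least $c\sqrt N$ when $u\in[\frac12,\frac34]$, $1\le j\le N$ and $|j-Nu|\le\sqrt N+1$.

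Take $j=\lceil N(\frac12+Tp)\rceil$ and integrate over the values of $u$ within $\min(Tp/2,N^{-1/2})$ of $\frac12+Tp$. This gives $e\ge c\min(1,\sqrt NTp)$. If $\sqrt NTp\to\infty$, Chebyshev's inequality with the same $j$ gives $e\to1$. $\square$

**Proof of Corollary 1.** On the event in (1), $\mathcal S$ equals a statistic whose law given the $V_i$ is noncentral $\chi^2_{K(N-1)}$. The noncentrality is $\min_\beta\sum_i(\beta_i-\beta)'V_i^{-1}(\beta_i-\beta)$. It is zero under homogeneity, and it lies in $[\Lambda/A,\Lambda]$ on that event. Both claims follow. $\square$

**Proof of Corollary 2.** We use the three statements as they are known for observations $X_i\sim\mathrm N(\beta_i,\sigma^2/T)$ with known variance. Statement (a), with $\beta$ known, is due to Ingster (1997) and Donoho and Jin (2004), and is attained by higher criticism. Statement (b) is equation (11) of Kotekal and Gao (2025). Statement (c) is equation (7) of Wang, Chai and Gao (2026).

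With normal errors, known $\sigma$ and $\alpha_i=-\bar x_i\beta_i$, the within estimators are sufficient and have exactly this distribution. This gives the lower bounds.

For the upper bounds in (b) and (c), apply Theorem 1 conditionally on the slopes. Add independent normal noise to raise each variance to the known value $AL^2/T$, and apply the Gaussian procedures.

For (a), choose $A$ with $r/A>r^*(\vartheta)$, and raise the variances to $v=\max_iV_i$. With an independent standard normal $\xi_0$, form

$$
X_i=(Z_i-\bar Z)/\sqrt v+\xi_0/\sqrt N .
$$

Up to vanishing error, these are conditionally independent $\mathrm N((\beta_i-\bar\beta)/\sqrt v,1)$ variables, where $\bar\beta$ is the average slope. Under the null they are standard normal.

Under the alternative, $N(\bar\beta-\beta)^2/v=O_p(N^{1-2\vartheta}\log N)=o_p(1)$. Replacing $\bar\beta$ by $\beta$ therefore changes the joint law by $o(1)$ in total variation. The nonzero means are then at least $\sqrt{2(r/A)\log N}$. The one-sided higher criticism statistic is nondecreasing in each observation, so its power tends to one. $\square$

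**Proof of Theorem 2.** Choose $\eta$ with $\rho=(1+7\eta)/A<1$, and extend the block sequences as in the proof of Theorem 1. The variance pilot is not needed. On a good pilot, let $k_i^*$ be the extended version of (3). On a bad pilot, let it be the $\mathrm N(\beta_i,V_i)$ density.

Lemma 1 bounds the probability that $k_i^*\ne k_i$. Lemma 2 gives both moment statements conditionally on the pilot. The conditional mean does not depend on the pilot, so they hold unconditionally. $\square$

**Proof of Corollary 3.** Take $f=(p_1-p_0)/(p_1+p_0)$ and $D=\int(p_1-p_0)^2/(p_1+p_0)\ge h^2$. By Theorem 2, under $F_j$ the variables $\int fk_i^*$ are independent, with mean $\int fp_j$ and second moment at most $\int f^2p_j\le D$. The two means differ by $D$. Compare $N^{-1}\sum_i\int fk_i$ with their midpoint and apply Chebyshev's inequality. $\square$

**Proof of Theorem 3(a).** Apply Theorem 2 with $V_i=vI$ and $v=2L^3/T$. Let $c_2$ be the constant in its exponent. Use a simple random sample of $N'=\min(N,\lceil e^{c_2T/2}\rceil)$ units. Then $\log N'\asymp\min(T,\log N)$ and $T\le CN'$.

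Let $F'$ be the empirical distribution of their first slopes. Then $\mathbb EW_1(F',F_N)\le e^{-c_2T/4}$: the distance is zero if $N'=N$, and has mean at most $N'^{-1/2}$ otherwise. The exceptional event in Theorem 2 has probability at most $Ce^{-c_2T/2}$. The loss is bounded and $r_{NT}\ge1/T$, so both contributions are $O(r_{NT})$. We may therefore condition on the sampled units and work with the $k_i^*$.

Write $\varphi_F$ for the characteristic function of $F$, and put

$$
\hat\varphi(\omega)=\frac{e^{v\omega^2/2}}{N'}\sum_i\int e^{\mathrm i\omega z_1}k_i^*(z)\,dz .
$$

Theorem 2 gives

$$
\mathbb E|\hat\varphi(\omega)-\varphi_{F'}(\omega)|^2\le\frac{e^{v\omega^2}-1}{N'}\le\frac{v\omega^2e^{v\omega^2}}{N'}.
$$

Define $\Omega$ by $v\Omega^2=\frac14\log N'$. Among distributions on $[-1,1]$, let $\hat F$ minimize

$$
d(F)^2=\int_{-\Omega}^\Omega|\hat\varphi-\varphi_F|^2\omega^{-2}\,d\omega .
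$$

Then $d(\hat F)\le d(F')$ and $\mathbb Ed(F')^2\le2\Omega vN'^{-3/4}$.

Take a probability density with a finite first moment whose Fourier transform vanishes outside $[-1,1]$. Convolving a distribution function with this density at bandwidth $1/\Omega$ changes it by at most $C/\Omega$ in $L^1$. Apply the Cauchy–Schwarz inequality on $[-1,1]$ and Plancherel's identity to the smoothed difference. This gives

$$
W_1(\hat F,F')\le\frac C\Omega+C\Big(\int_{-\Omega}^\Omega|\varphi_{\hat F}-\varphi_{F'}|^2\omega^{-2}d\omega\Big)^{1/2}\le\frac C\Omega+Cd(F').
$$

Now $1/\Omega\asymp(T\log N')^{-1/2}\asymp r_{NT}$. Moreover,

$$
\mathbb Ed(F')\le CT^{-1/4}(\log N')^{1/4}N'^{-3/8}\le Cr_{NT},
$$

because $T\le CN'$. This proves (a).

With normal observations of variance $v$, the same argument applies with $e^{\mathrm i\omega X_{i,1}}$ in place of the integral and with $N'=N$. It gives the rate $(T\log N)^{-1/2}$ mentioned in Section 4.4. $\square$

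**Proof of Theorem 3(b).** Put $J=\min(2T,\lceil\log N\rceil)$ and $B=c_3\sqrt{J/T}$, where $eL^2c_3^2=1/100$. For $j$ uniform on $\{0,\dots,J\}$, let $F_0$ and $F_1$ be the laws of

$$
B\cos\frac{2j\pi}{J+1}\qquad\text{and}\qquad B\cos\frac{(2j+1)\pi}{J+1}.
$$

Both grids of angles integrate trigonometric polynomials of degree at most $J$ exactly, so the first $J$ moments agree. A fixed fraction of the mass of $F_0$ comes from angles whose sine is at least $1/2$ in absolute value. These atoms are at distance at least $cB/J$ from the support of $F_1$. Hence $W_1(F_0,F_1)\ge cB/J\asymp r_{NT}$.

Draw the first slopes independently from $F_0$ or from $F_1$. Set the other slopes and the $\alpha_i$ to zero. For a unit with slope $\beta$, put $u_t=x_{it,1}\beta$, so that $|u_t|\le1/2$. Let the $y_{it}$ be independent with

$$
\Pr(y_{it}=\pm2)=(1\pm u_t)^2/8,\qquad \Pr(y_{it}=0)=(3-u_t^2)/4 .
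$$

The errors have mean zero and variance one, and are bounded by 3. The likelihood ratio relative to $\beta=0$ is

$$
\mathcal L_\beta=\prod_t\{1+u_ty_{it}+u_t^2(y_{it}^2-1)/3\}=\sum_{j=0}^{2T}\beta^jH_j ,
$$

where the $H_j$ do not depend on $\beta$. Under $\beta=0$,

$$
\mathbb E\mathcal L_\beta\mathcal L_{\beta'}=\prod_t\{1+x_{it,1}^2\beta\beta'+x_{it,1}^4(\beta\beta')^2/3\}.
$$

Comparing coefficients with those of $\exp(L^2T\beta\beta')$ gives $\mathbb EH_j^2\le(L^2T)^j/j!$.

If $J=2T$, the two mixture laws of a unit coincide. Otherwise $J\ge\log N$, and their $L^1$ distance is at most

$$
2\sum_{j>J}B^j(\mathbb EH_j^2)^{1/2}\le2\sum_{j>J}(eL^2TB^2/j)^{j/2}\le10^{-J}.
$$

In both cases, the total variation distance between the two laws of the whole panel tends to zero as $N\to\infty$.

Under either prior $F_l$, $l=0,1$, we have $\mathbb EW_1(F_N,F_l)\le B/\sqrt N=o(B/J)$. An estimator that is within $W_1(F_0,F_1)/4$ of $F_N$ therefore identifies the prior, outside an event of vanishing probability. No test does so with error probabilities summing to less than $1-o(1)$. Under one of the priors, and hence for some fixed slopes, the estimator misses by at least $W_1(F_0,F_1)/4$ with probability at least $1/2-o(1)$. $\square$
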